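# A Transition in Mean Eigenvector Correlations Inside the Localised Phase of non-Hermitian Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged eigenvector correlations have been proposed as a signature of non-Hermitian localisation: in a localised phase the diagonal correlation should stay bounded, and the off-diagonal one should have small-spacing exponent $\nu=0$. We construct two examples that limit how far this can hold. The first is the open Hatano–Nelson chain with independent on-site energies uniform in a complex square. For every disorder strength and every energy inside the square, the mean diagonal correlation has a transition strictly inside the exponentially localised phase. It is bounded below the transition, linear in the system size at it, and exponentially large above it. Below the transition we determine the exponent $\nu$ of the coarse-grained off-diagonal correlation exactly. It takes every value in $(-1,1)$ as the non-reciprocity varies, and no ensemble with bounded diagonal correlation can exceed the upper endpoint. The second example has the same disorder and a specially designed Hermitian band hopping of arbitrarily small norm. Its eigenvectors are all exponentially localised with high probability, yet its mean diagonal correlation near a prescribed non-real energy in the square is exponentially large. For symmetric hopping the growth is at most linear.

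---

The eigenvectors of a non-Hermitian Hamiltonian need not be orthogonal. Their overlaps control the sensitivity of the spectrum and enter the transient dynamics. Chalker and Mehlig computed the mean overlaps of Ginibre matrices [1], and a detailed theory now exists for these and other mean-field ensembles [2,3].

Much less is known when the eigenvectors are localised. The standard one-dimensional model is the Hatano–Nelson chain [4], in which localisation persists until the non-reciprocity $h$ reaches the Lyapunov exponent $\gamma$ [4,5]. In its bidiagonal limit, rare stretches of disorder are known to produce large resolvent norms [6]. Recently Han proved localisation and Poisson statistics for Gaussian block band matrices, using an upper bound on self-overlaps [7].

Ghosh, Kulkarni and Roy [8] followed the overlaps across the localisation transition of the power-law banded ensemble of Ref. [9], which combines Hermitian hopping with complex on-site disorder. Using numerics and perturbation theory, they found that the radial off-diagonal correlation behaves as $-|\Omega|^{-\nu}$ at small spacing $\Omega$. They obtained $\nu=3$ in the delocalised phase, and $\nu=0$ with self-overlaps of order one in the localised phase. This raises the question of how much localisation by itself constrains these correlations.

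We show that exponential localisation neither fixes $\nu$ nor keeps the mean self-overlap bounded. Table I summarises the results for the chain. We are not aware of an earlier determination of this transition or of this exponent.

| Regime | Eigenvectors | $O^{\rm d}$ | $\nu$ |
|---|---|---|---|
| $0<h<h_*$ | localised | $\asymp 1$ | increases from $-1$ to $1$ |
| $h=h_*$ | localised | $\asymp N$ | not determined here |
| $h_*<h<\gamma$ | localised | $\asymp N^{-1}e^{2(h-h_*)N}$ | not determined here |
| Ginibre [1] | delocalised | $\asymp N$ | $3$ |

*Table I. Mean correlations in the open Hatano–Nelson chain, compared with the Ginibre ensemble.*

We begin with the definitions. Let $H=\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)+J$, where $J$ is deterministic with zero diagonal. As in Ref. [8], the $\epsilon_k$ are independent and uniform in
$$\mathbb S=\{z:\ |\mathrm{Re}\,z|<W,\ |\mathrm{Im}\,z|<W\},$$
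with density $\rho=\mathbf 1_{\mathbb S}/4W^2$. Write $P^\alpha=|R_\alpha\rangle\langle L_\alpha|$ for the spectral projector of the eigenvalue $z_\alpha$. The overlaps and the diagonal correlation are
$$O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle=\sum_{x,y}P^\alpha_{xy}\overline{P^\beta_{xy}},\qquad O^{\rm d}(z)=\frac1N\,\mathbb E\sum_\alpha O_{\alpha\alpha}\,\delta(z-z_\alpha).\tag{1}$$

We resolve the off-diagonal correlation at a scale $\eta$ around an energy $Z$. Fix a $C^1$ function $f\ge0$ supported in the unit disc, with $f(0)>0$. Put $f_\eta(z)=f((z-Z)/\eta)$ and
$$O^{\text{off-d}}_\eta(Z)=\frac1{N\eta^4}\,\mathbb E\sum_{\alpha\ne\beta}f_\eta(z_\alpha)f_\eta(z_\beta)\,O_{\alpha\beta}.\tag{2}$$
The radial correlation of Ref. [8] includes a factor $|\Omega|$ from polar coordinates. The law $-|\Omega|^{-\nu}$ therefore corresponds to $O^{\text{off-d}}_\eta=-\eta^{-1-\nu+o(1)}$, with $N\to\infty$ taken first. We use this as the definition of $\nu$.

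One constraint holds in every ensemble. The matrix $(O_{\alpha\beta})$ is a Gram matrix, so
$$-O^{\text{off-d}}_\eta(Z)\le\eta^{-4}\int f_\eta(z)^2\,O^{\rm d}(z)\,d^2z.\tag{3}$$
Hence $\nu\le1$ whenever $O^{\rm d}$ is bounded near $Z$ uniformly in $N$.

We call an ensemble *exponentially localised in $U\subset\mathbb C$* if there are $C,\mu>0$ such that, with probability $1-O(N^{-2})$, every eigenvalue $z_\alpha\in U$ has a centre $j$ with
$$\frac{|R_\alpha(x)|}{\|R_\alpha\|}+\frac{|L_\alpha(x)|}{\|L_\alpha\|}\le N^Ce^{-\mu|x-j|}\quad\text{for all }x.\tag{4}$$

Our first example is the open chain with
$$J_{k+1,k}=e^{g_{k+1}-g_k},\qquad J_{k,k+1}=e^{g_k-g_{k+1}},\tag{5}$$
where $(g_k)$ is a fixed real sequence with $\sup_k|g_k-hk|<\infty$ and $h\ge0$. The Hatano–Nelson chain is the case $g_k=hk$. For a unit vector $\mathbf v$, define the generalised Lyapunov exponent
$$\Lambda_z(t)=\lim_{n\to\infty}\frac1n\log\mathbb E\,\|T_n\cdots T_1\mathbf v\|^{-t},\qquad T_k=\begin{pmatrix}z-\epsilon_k&-1\\1&0\end{pmatrix}.\tag{6}$$
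For $z\in\mathbb S$ the limit exists and does not depend on $\mathbf v$. It is strictly convex in $t$ and symmetric about $t=2$. Set
$$\gamma=-\Lambda_Z'(0),\qquad h_*=-\tfrac12\Lambda_Z(2).$$

**Theorem 1.** *Let $W>0$ and $Z\in\mathbb S$. Then $0<h_*<\gamma$, and the chain (5) has the following properties.*

*(a) If $h<\gamma$, it is exponentially localised in a neighbourhood of $Z$.*

*(b) For large $N$, up to factors bounded above and below,*
$$O^{\rm d}(Z)\asymp\begin{cases}1,&h<h_*,\\ N,&h=h_*,\\ N^{-1}e^{2(h-h_*)N},&h>h_*.\end{cases}$$

*(c) If $0<h<h_*$, let $\nu\in(-1,1)$ be the unique solution of*
$$\Lambda_Z(1+\nu)=-2h.\tag{7}$$
*Then $O^{\text{off-d}}_\eta(Z)=-\eta^{-1-\nu+o(1)}$ as $\eta\to0$, uniformly in $N\ge\log^2(1/\eta)$.*

*(d) If $Z=0$ and $W>2$, then $\gamma-h_*\ge\frac12\log\big(\frac4e\log\frac W2\big)$.*

As $h$ runs through $(0,h_*)$, the exponent runs through all of $(-1,1)$. The bound $\nu\le1$ from Eq. (3) is therefore optimal, even for nearest-neighbour hopping, and $\nu=0$ occurs at just one value of $h$. By (d), the width of the localised window with exponentially large correlations tends to infinity with the disorder. The eigenvalues of the open chain do not depend on $h$, so no spectral statistic detects the transition.

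These phenomena also occur with Hermitian hopping. For $g_k=2h\lfloor k/2\rfloor$, the matrix $H-H^\dagger$ is block diagonal with blocks of size at most two. A block-diagonal unitary diagonalises it while preserving the overlaps and the localisation. The result has complex on-site energies and Hermitian hopping of range three, although the two are now correlated.

The mechanism behind Eq. (7) is a large deviation of the resonant pairs familiar from Mott's argument [10]. Consider an eigenvector $\psi$ of the reciprocal chain with two humps a distance $r$ apart, between which $|\psi|^2$ dips by a factor $\eta$. It has a partner eigenvalue within about $\eta$, and the two projectors have nearly opposite entries between the humps. Such states are exponentially rare in $r$, but non-reciprocity multiplies their contribution by $e^{2hr}$. Equation (7) expresses the balance, which is reached at $r\asymp\log(1/\eta)$.

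The Supplementary Material turns this picture into a proof. It uses the change of variables of Kunz and Souillard [11] and the fractional moments of Aizenman and Molchanov [12]. Related descriptions of an eigenvector conditioned on its eigenvalue appear in Refs. [7,13]. The main additional step is to control the other eigenvalues under the overlap-weighted law, including near exceptional points.

Our second example has deterministic Hermitian hopping and independent on-site energies.

**Theorem 2.** *Let $W>0$.*

*(a) If $J=J^{T}$, in particular if $J$ is real and Hermitian, then $O^{\rm d}\le N/4W^2$ almost everywhere.*

*(b) Let $Z\in\mathbb S$ be non-real and let $\delta>0$. There are an integer $M$ and Hermitian matrices $J$ of period and bandwidth $M+1$, with $\|J\|\le\delta$, for which the following holds as $N\to\infty$ along $N\equiv1 \pmod{M+1}$. The ensemble is exponentially localised in all of $\mathbb C$, and for some $c>0$ we have $O^{\rm d}\ge e^{cN}$ almost everywhere in a fixed neighbourhood of $Z$.*

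The construction cancels a direct hopping against an indirect one in a single direction, an idea borrowed from reservoir engineering [14]. Here the disorder itself provides the reservoir. Small diagonal noise is known to leave a Jordan block exponentially ill-conditioned [15], whereas in (b) the unperturbed matrix is Hermitian. Part (a) is an analogue, for diagonal noise, of the bound of Ref. [16] for full Ginibre noise.

In conclusion, mean eigenvector correlations can have their own transition inside an exponentially localised phase, beyond which they far exceed their Ginibre size. Our theorems concern disorder averages, and they do not treat the power-law ensemble simulated in Ref. [8]. They show that the behaviour reported there cannot be extended to localised phases in general. The off-diagonal scaling for $h\ge h_*$, and the prefactor in Theorem 1(c), remain open.

---

# Supplementary Material

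Here we prove Theorems 1 and 2. The positive constants $C,c$ may depend on $W$, $Z$, $f$, the hopping parameters and fixed exponents. They do not depend on system sizes, sites, $\eta$, or the index $m$ below.

### Conditioning on an eigenvalue

The discriminant of $H$ is a non-zero polynomial in the $\epsilon_k$, so the spectrum is almost surely simple. Let $G=(z-H)^{-1}$, and let $G^{(j)}$ be the resolvent with site $j$ deleted. Schur's formula gives
$$G_{jj}=\frac1{\hat\epsilon_j(z)-\epsilon_j},\qquad \hat\epsilon_j(z)=z-\sum_{k,l}J_{jk}G^{(j)}_{kl}J_{lj}.$$
The eigenvalues with $P^\alpha_{jj}\ne0$ are thus the solutions of $\hat\epsilon_j(z)=\epsilon_j$, and $P^\alpha_{jj}=1/\hat\epsilon_j'(z_\alpha)$. Changing variables from $\epsilon_j$ to $z$ yields, for every $\Phi\ge0$,
$$\mathbb E\sum_\alpha|P^\alpha_{jj}|^2\,\Phi(z_\alpha,H)=\int d^2z\ \mathbb E\Big[\rho(\hat\epsilon_j(z))\,\Phi(z,H)\big|_{\epsilon_j=\hat\epsilon_j(z)}\Big].\tag{S1}$$
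On the right, the eigenvectors normalised to $1$ at $j$ have components
$$\hat R(x)=\sum_lG^{(j)}_{xl}J_{lj},\qquad \hat L(x)=\sum_kJ_{jk}G^{(j)}_{kx}\qquad(x\ne j).$$

This gives a criterion for localisation. Suppose that $U$ is bounded and that, for some $q,\mu>0$,
$$\mathbb E|\hat R(x)|^q+\mathbb E|\hat L(x)|^q\le Ce^{-q\mu|x-j|}\quad\text{for all }z\in U\text{ and all }x,j.\tag{S2}$$
Since $\mathrm{Tr}\,P^\alpha=1$, each eigenvalue has a site $j_\alpha$ with $|P^\alpha_{j_\alpha j_\alpha}|\ge1/N$. Normalise its eigenvectors there. Then (S1), summed over $j$, gives
$$\mathbb E\sum_{z_\alpha\in U}\sum_xe^{q\mu|x-j_\alpha|}\big(|\hat R_\alpha(x)|^q+|\hat L_\alpha(x)|^q\big)\le CN^4.$$
Markov's inequality at level $N^6$ proves (4).

### Symmetric and Hermitian hopping

*Proof of Theorem 2(a).* The projector is symmetric and has rank one, so $|P^\alpha_{xy}|^2=|P^\alpha_{xx}||P^\alpha_{yy}|$. Hence $O_{\alpha\alpha}\le N\sum_j|P^\alpha_{jj}|^2$. Now apply (S1) with $\rho\le1/4W^2$. ∎

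*Proof of Theorem 2(b).* Let $\sigma=\mathbb E(Z-\epsilon_1)^{-1}$. The part of the square that is symmetric about the horizontal line through $Z$ contributes nothing to $\mathrm{Im}\,\sigma$, and the rest contributes with one sign. So $\mathrm{Im}\,\sigma\ne0$.

Take $n$ sites called hubs, labelled $1,\dots,n$, and insert $M$ reservoir sites between consecutive hubs. Join each reservoir site to its two hubs with real amplitude $\tau/\sqrt M$. Join the hubs by
$$J_{k+1,k}=-\tau^2\sigma,\qquad J_{k,k+1}=-\tau^2\bar\sigma.$$
Then $J$ is Hermitian and $\|J\|\le2\tau+2\tau^2|\sigma|$. Put $d=\mathrm{dist}(Z,\partial\mathbb S)/5$ and $C_0=\sup_w\mathbb E|w-\epsilon_1|^{-1}$. Fix $\tau>0$ so small that
$$2\tau+2\tau^2|\sigma|\le\delta,\qquad 2\tau^2C_0^2\le\tfrac12,\qquad 2\tau^2(|\sigma|+1)\le d,\qquad\tau^4(2|\sigma|+1)\le1.$$

Let $\xi_k$ be the average of $(z-\epsilon_i)^{-1}$ over the $k$th reservoir, and set $\xi_0=\xi_n=0$. Eliminating the reservoirs leaves a tridiagonal matrix on the hubs. Its upper entries, lower entries and elimination pivots are
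$$a_k=\tau^2(\xi_k-\bar\sigma),\qquad b_k=\tau^2(\xi_k-\sigma),\qquad u_k=z-\epsilon_k-\tau^2(\xi_{k-1}+\xi_k)-\frac{a_{k-1}b_{k-1}}{u_{k-1}},$$
where the last term is absent for $k=1$.

*Localisation.* For hubs $k\le l$ we have $G_{kl}=G_{ll}\prod_{i=k}^{l-1}a_i/u_i$. The entry $G_{lk}$ is the same with $b_i$ in place of $a_i$. Integrate over the hub energies $\epsilon_l,\epsilon_{l-1},\dots,\epsilon_k$ in that order, and then over the independent reservoirs, using $\mathbb E|a_i|,\mathbb E|b_i|\le2\tau^2C_0$. For every $z$ this gives
$$\mathbb E|G_{kl}|,\ \mathbb E|G_{lk}|\le C_0\,2^{-|k-l|}.$$
The same bound holds for $G^{(j)}$, because deleting a site either removes one term from some $\xi_k$ or cuts the chain of hubs.

An off-diagonal entry involving reservoir sites is a combination of at most four neighbouring hub entries, times at most two factors $(z-\epsilon_i)^{-1}$. Every diagonal entry has mean modulus at most $C_0$. Hölder's inequality now gives (S2) with $q=1/3$, on a disc that contains the whole spectrum.

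*Growth.* Let $0<\theta<\min(1,|\mathrm{Im}\,\sigma|,d^2)$. We use the law of large numbers and the $L^1$ continuity of $(z-\epsilon_1)^{-1}$ in $z$. They provide an $M$, and a neighbourhood of $Z$ of radius at most $d$, on which $\mathbb P(|\xi_k-\sigma|\le\theta)\ge\frac12$. On this event
$$|a_k|\ge\tau^2|\mathrm{Im}\,\sigma|,\qquad |a_kb_k|\le\theta.$$

We have $O_{\alpha\alpha}\ge|P^\alpha_{1n}|^2$. Applying (S1) at the last hub gives
$$N\,O^{\rm d}(z)\ge\mathbb E\Big[\rho(\hat\epsilon_n)\prod_{k<n}|a_k/u_k|^2\Big].$$
With the reservoirs fixed, the change from the hub energies to $u_1,\dots,u_{n-1}$ has Jacobian one. Restrict to $|\xi_k-\sigma|\le\theta$ and $\theta/d\le|u_k|\le d$ for all $k<n$. Then the hub energies, including $\hat\epsilon_n$, lie within $4d$ of $Z$ and hence in $\mathbb S$. Therefore
$$N\,O^{\rm d}(z)\ge\frac1{4W^2}\left[\frac{\pi\tau^4|\mathrm{Im}\,\sigma|^2}{4W^2}\log\frac{d^2}\theta\right]^{n-1}.$$
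Choose $\theta$ so that the bracket exceeds $2$, and then choose $M$. Since $N=(n-1)(M+1)+1$, the claim follows. ∎

### Transfer matrices

We now turn to Theorem 1. The chain (5) is the conjugate, by $\mathrm{diag}(e^{g_k})$, of the reciprocal chain with $g=0$. From here on, $H$, $G$ and $P^\alpha$ refer to the reciprocal chain, so each term in (1) carries an extra factor $e^{2(g_x-g_y)}$. All bounds are uniform for $z$ in a closed disc $U\subset\mathbb S$ centred at $Z$.

**Lemma 1.** *The following statements hold uniformly in the unit vector $\mathbf v$.*

*(i) The direction of $T_2T_1\mathbf v$ has density at most $C$ on the Riemann sphere. For some $n_0\ge2$, the direction of $T_{n_0}\cdots T_1\mathbf v$ has density between $c$ and $C$.*

*(ii) For $t$ in a bounded interval, $\mathbb E\|T_n\cdots T_1\mathbf v\|^{-t}\asymp e^{n\Lambda_z(t)}$. The function $\Lambda_z(t)$ is jointly continuous.*

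*(iii) $\Lambda_z$ is real analytic and strictly convex, with $\Lambda_z(0)=0$ and $\Lambda_z(t)=\Lambda_z(4-t)$.*

*Proof.* (i) Put $a=z-\epsilon_1$ and $b=z-\epsilon_2$. Their densities are bounded, and are bounded below on a fixed disc around $0$. On the ratio $u$ of the two components, $T_2T_1$ acts by
$$u\mapsto b+\frac1{1/u-a}.$$
If $|u|$ is small, the second term is bounded, and the translation by $b$ gives a bounded density. Otherwise the translation of $1/u$ by $a$ does so, and the remaining map has bounded distortion.

For the lower bound, keep $a$ small and vary $b$ when $|u|\le1$, and do the reverse when $|u|>1$. The density is then at least $c$ on a ball of fixed radius around $u$. Iterating covers the sphere.

(ii) Let $I_n$ be the average of the moment over $\mathbf v$. By (i) and the bound $\|T_k^{\pm1}\|\le C$, the moment for any $\mathbf v$ is comparable to $I_n$. Thus $I_{n+n'}\asymp I_nI_{n'}$, and Fekete's lemma gives $|\log I_n-n\Lambda_z(t)|\le C$. This also exhibits $\Lambda$ as a uniform limit of continuous functions.

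(iii) The operator $\phi\mapsto\mathbb E[\|T_1\mathbf v\|^{-t}\phi(T_1\mathbf v)]$ on bounded functions of the direction is entire in $t$. For real $t$ its spectral radius is $e^{\Lambda_z(t)}$, and its $n_0$th power has a kernel bounded above and below by positive constants. For such a kernel the spectral radius is a simple isolated eigenvalue, and is therefore analytic in $t$ [17]. Convexity follows from Hölder's inequality.

The symmetry is of a known type [18]. A matrix $T\in SL_2(\mathbb C)$ acts on the sphere with Jacobian $\|T\mathbf v\|^{-4}$, and has the same singular values as $T^{-1}$. Hence
$$\int\|T\mathbf v\|^{-t}d\mathbf v=\int\|T^{-1}\mathbf v\|^{t-4}d\mathbf v=\int\|T\mathbf v\|^{t-4}d\mathbf v.$$

Finally, $-\Lambda_z'(0)$ is the Lyapunov exponent. Furstenberg's theorem [19] says that it is positive if the matrices generate a non-compact group that preserves no finite set of directions. This holds by (i) and because $T_1T_2^{-1}$ is a non-trivial unipotent. A symmetric analytic convex function with non-zero slope at $0$ is strictly convex. ∎

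It follows that $\Lambda_z\le0$ on $[0,4]$ and that $\Lambda_z$ decreases strictly on $[0,2]$. Strict convexity gives $-2\gamma<\Lambda_Z(2)<0$, which is the assertion $0<h_*<\gamma$.

Define $\psi_0=0$, $\psi_1=1$ and $\psi_{k+1}=(z-\epsilon_k)\psi_k-\psi_{k-1}$. Put
$$u_k=\psi_{k+1}/\psi_k,\qquad S_k=\log\|(\psi_k,\psi_{k-1})\|.$$
The increments of $S$ are bounded. The variables $u_1,\dots,u_{n-1}$ have joint density $\prod_{k<n}\rho(z-u_k-1/u_{k-1})$, where $1/u_0=0$.

Suppose $t_k\in[-1,5]$ is constant on each of $m$ consecutive intervals. Successive conditioning in Lemma 1(ii) gives
$$C^{-m}e^{\sum_k\Lambda_z(t_k)}\le\mathbb E\,e^{-\sum_kt_k(S_{k+1}-S_k)}\le C^me^{\sum_k\Lambda_z(t_k)}.\tag{S3}$$

*Proof of Theorem 1(a).* Let $0<q<2$ and $x<j$. The average of $|\psi_j|^{-q}$ over $\epsilon_{j-1}$ is at most $Ce^{-qS_{j-1}}$. Also $G_{xj}=G_{jj}\psi_x/\psi_j$, and the average of $|G_{jj}|^q$ over $\epsilon_j$ is at most $C$. Hence
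$$\mathbb E|\psi_x/\psi_j|^q+\mathbb E|G_{xj}|^q\le Ce^{|x-j|\Lambda_z(q)}.\tag{S4}$$
For the chain (5), $\hat R(x)$ and $\hat L(x)$ equal $e^{\pm(g_x-g_j)}\psi_x/\psi_j$. The case $x>j$ follows by reflection. If $h<\gamma$, then $qh+\Lambda_z(q)\le-c$ for a small fixed $q$ and all $z$ near $Z$. This is (S2). ∎

### Diagonal correlations

Consider a chain of $n\ge2$ sites. Fix $x\le y$ and put $r=y-x$. At an eigenvalue we have $\psi_n\neq0$ and
$$P_{xy}=\psi_x\psi_y/F_0,\qquad F_0=\sum_{k=1}^n\psi_k^2.$$
Equation (S1) with $j=n$ becomes
$$\mathbb E\sum_\alpha|P^\alpha_{xy}|^2\Phi(z_\alpha,H)=\int Q_z[\Phi]\,d^2z,\qquad Q_z[\Phi]=\mathbb E\left[\rho(\hat\epsilon_n)\frac{|\psi_x\psi_y|^2}{|\psi_n|^4}\,\Phi\right],\tag{S5}$$
where $\epsilon_n$ is set to $\hat\epsilon_n=z-1/u_{n-1}$. By dominated convergence $Q_z[1]$ is continuous in $z$, so $O^{\rm d}(Z)$ is well defined.

When $\hat\epsilon_n\in\mathbb S$ we have $|\psi_n|\asymp e^{S_n}$. Thus
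$$Q_z[\Phi]\le C\,\mathbb E\big[e^{2S_x+2S_y-4S_n}\Phi\big].\tag{S6}$$
This weight has the form in (S3), with $t_k=0,2,4$ on $[1,x)$, $[x,y)$, $[y,n)$ respectively.

For lower bounds we use the probability measure $\tilde{\mathbb P}$ obtained by normalising a weight of the form (S3) with at most four pieces. Call a site $k<n$ *$K$-regular* if $K^{-1}\le|u_k|\le K$ and $\mathrm{dist}(\epsilon_k,\partial\mathbb S)\ge1/K$.

By Lemma 1(ii), the conditional expectation of the weight beyond any site is comparable to a deterministic number. So under $\tilde{\mathbb P}$, the conditional law of up to $n_0$ consecutive energies, given the earlier ones, is comparable to their original law. For $n>n_0$, Lemma 1(i) then gives
$$\tilde{\mathbb P}(\hat\epsilon_n\in\mathbb S)\ge c,\qquad \tilde{\mathbb P}(k\text{ is not }K\text{-regular})\le C/K.\tag{S7}$$

*Proof of Theorem 1(b).* Equations (S3) and (S6) give $Q_z[1]\le Ce^{r\Lambda_z(2)}$, since $\Lambda_z(0)=\Lambda_z(4)=0$.

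For the converse, tilt by the weight in (S6). Restrict to the event that $\hat\epsilon_n\in\mathbb S$ and that the sites $x-1$ and $y-1$, when present, are $K$-regular. For a large fixed $K$ this event has probability at least $c$, by (S7). On it $|\psi_x\psi_y|\ge ce^{S_x+S_y}$. Therefore
$$Q_z[1]\asymp e^{r\Lambda_z(2)}\quad(n>n_0),\qquad O^{\rm d}(Z)\asymp\frac1N\sum_{x,y=1}^Ne^{2h(x-y)-2h_*|x-y|}.\tag{S8}$$
Summing gives the three cases. ∎

*Proof of Theorem 1(d).* Take $z=0$, $x=1$ and $y=n$, so that the ratio in (S5) is $\prod_{k<n}|u_k|^{-2}$. The restriction $2/W<|u_k|<W/2$ keeps all energies in $\mathbb S$. With (S8) it gives
$$e^{-2h_*}\ge\pi W^{-2}\log(W/2).$$
Since $S_n\ge\sum_{k<n}\log|u_k|$, we also have $\gamma\ge\inf_w\mathbb E\log|w-\epsilon_1|$. Comparing the square with the disc of equal area centred at $w$ gives $e^{2\gamma}\ge4W^2/(\pi e)$. Multiply the two bounds. ∎

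### Neighbouring eigenvalues

Let $D_{ij}(w)$ be the determinant of $w-H$ restricted to the sites strictly between $i$ and $j$. Write $D_{ij}=D_{ij}(z)$, where $z$ is an eigenvalue. Then $D_{0i}=\psi_i$ and $D_{i,n+1}=\psi_i/\psi_n$. For $1\le i<j\le n$,
$$D_{ij}=\psi_i\psi_j\sum_{k=i}^{j-1}\frac1{\psi_k\psi_{k+1}},\qquad |D_{ij}|\le C\sum_{k=i}^je^{S_i+S_j-2S_k}.\tag{S9}$$
The identity expresses the constancy of the Wronskian. For the bound, note that $D_{ij}$ is an entry of $T_{j-1}\cdots T_{i+1}$. Use $SU(2)$ frames whose first vectors are $e^{-S_k}(\psi_k,\psi_{k-1})$. In these frames $T_k$ is upper triangular, with diagonal $e^{\pm(S_{k+1}-S_k)}$ and a bounded corner entry. Multiplying out gives the bound.

The other eigenvalues are $z+\omega$, where $\omega$ runs over the zeros of
$$F(\omega)=\frac{\psi_n\det(z+\omega-H)}{\omega}=\sum_{m\ge0}F_m\omega^m,\qquad F_m=\sum_{i_0<\dots<i_m}\psi_{i_0}D_{i_0i_1}\cdots D_{i_{m-1}i_m}\psi_{i_m}.\tag{S10}$$
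By (S9), $|F_m|\le C^mY_m$, where
$$Y_m=\sum_{i_0\le k_1\le i_1\le\dots\le k_m\le i_m}\exp\Big(2\sum_{a=0}^mS_{i_a}-2\sum_{a=1}^mS_{k_a}\Big).$$
We also need the polynomials
$$\phi^-(\omega)=\frac{D_{0x}(z+\omega)}{D_{0x}(z)},\qquad\phi^+(\omega)=\frac{D_{y,n+1}(z+\omega)}{D_{y,n+1}(z)},$$
whose coefficients we denote by $\phi^\pm_m$.

**Lemma 2.** *Fix $0<\kappa<2$. For all $m\ge0$ and almost every $z\in U$,*
$$Q_z\big[(Y_m/|F_0|)^\kappa\big]\le n^{C(m+1)}e^{r\Lambda_z(2-\kappa)},\qquad Q_z\big[|\phi_m^\pm|^2\big]\le n^{C(m+1)}e^{r\Lambda_z(2)}.$$

*Proof. Step 1: the bound without cancellation in $F_0$.* Let $A=\max_ke^{2S_k}$. We claim that
$$\mathbb E\big[e^{2S_x+2S_y-4S_n}(Y_m/A)^\kappa\big]\le n^{C(m+1)}e^{r\Lambda_z(2-\kappa)}.\tag{S11}$$
The sum $Y_m$ has at most $n^{2m+1}$ terms, so it suffices to treat one. Choose $0\le p\le p'\le m$ such that $k_a\le x$ for $a\le p$, $x\le k_a\le y$ for $p<a\le p'$, and $k_a\ge y$ for $a>p'$. Since $\log A\ge S_{i_p}+S_{i_{p'}}$, the logarithm of the ratio of this term to $A$ is at most
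$$2\sum_{a\le p}(S_{i_{a-1}}-S_{k_a})+\sum_{p<a\le p'}(S_{i_{a-1}}+S_{i_a}-2S_{k_a})+2\sum_{a>p'}(S_{i_a}-S_{k_a}).$$

After multiplication by $\kappa$, these sums change the exponents $t_k=0,2,4$ on disjoint intervals:

- The first adds $2\kappa$ on intervals to the left of $x$.
- The second adds $\kappa$ on intervals to the left of $y$, and subtracts $\kappa$ on intervals to the right of $x$.
- The third subtracts $2\kappa$ on intervals to the right of $y$.

The new exponents lie in $[2-\kappa,2+\kappa]$ on $[x,y)$, and in $[0,4]$ elsewhere. Now (S3) and Lemma 1(iii) give (S11).

*Step 2: a large partial sum.* Put $K_n=C_1n$ with $C_1$ large, and call the bond $(k,k+1)$ *balanced* if $K_n^{-1}\le|u_k|\le K_n$. Let $E_k$ be the event that this bond is balanced and $|\sum_{i\le k}\psi_i^2|\ge A/8$. We claim that either $|F_0|\ge A/8$ or some $E_k$ occurs.

Cut the chain at all balanced bonds, and consider the piece containing a site $j$ that maximises $|\psi_j|$. If $j+1$ lies in the piece, then $|\psi_{j+1}|<|\psi_j|/K_n$. The recursion then gives $\psi_{j+2}=-\psi_j(1+O(1/K_n))$. By maximality $|u_{j+2}|\le2$, so if $j+3$ lies in the piece then $|u_{j+2}|<1/K_n$. Continuing in both directions, we find throughout the piece that
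$$\psi_{j+2i}^2=\psi_j^2\big(1+O(n/K_n)\big),\qquad|\psi_{j+2i+1}|\le|\psi_j|/K_n.$$
For large $C_1$, the sum of the squares over the piece has modulus at least $|\psi_j|^2/2\ge A/4$. This sum is a difference of two partial sums, each of which is empty, equals $F_0$, or ends at a balanced bond. The claim follows.

*Step 3: averaging across a balanced bond.* The event $|F_0|\ge A/8$ is covered by (S6) and (S11). For $E_k$, write the expectation in (S6) in the variables $u_i$, and substitute $u_k\to\zeta u_k$ with $|\zeta-1|\le1/K_n$.

This multiplies $\psi_i$ by $\zeta$ for $i>k$, so it changes each $S_i$ by $O(1)$. It turns $F_0$ into $\Sigma+\zeta^2\Sigma'$, where $\Sigma=\sum_{i\le k}\psi_i^2$ and $\Sigma'=\sum_{i>k}\psi_i^2$. Wherever the integrand is non-zero, $|\Sigma|\ge cA$, and the substitution moves only $\epsilon_k$ and $\epsilon_{k+1}$, each by at most $2$. The density is therefore at most $C$ times that of the ensemble in which these energies are uniform on a fixed larger square.

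Now average over $\zeta$. Because $\kappa<2$, the average of $|1+b\zeta^2|^{-\kappa}$ is at most $CK_n^\kappa$, uniformly in $b\in\mathbb C$. Indeed, the integrand is bounded for $|b|\le1/8$, and otherwise it is at most $C$ times the distance to the nearer root raised to the power $-\kappa$.

We are left with $C^{m+1}K_n^\kappa$ times the expectation (S11) in the modified ensemble. Changing the laws of two bounded transfer matrices costs only a constant in (S3). Summing over $k$ proves the first assertion.

*Step 4: the outer factors.* For $m\ge1$, expanding as in (S10) and using (S9) gives
$$|\psi_x\phi_m^-|\le C^me^{S_x}\sum_{i_1\le k_1\le\dots\le i_m\le k_m\le x}e^{2\sum_a(S_{i_a}-S_{k_a})}.$$
Insert the square of this into (S5), which already contains the factor $|\psi_x|^2$. Each term changes $t_k$ from $0$ to $4$ on some intervals to the left of $x$. Since $\Lambda_z(4)=0$, (S3) gives the bound for $\phi^-$. The left side of (S5) is invariant under reflection of the chain, which gives the bound for $\phi^+$. ∎

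### Off-diagonal correlations

*Proof of Theorem 1(c).* Put
$$s=1+\nu,\qquad\kappa=2-s,\qquad v=-\Lambda_Z'(s)>0,\qquad\ell=\log(1/\eta).$$
We have
$$O^{\text{off-d}}_\eta=\frac1{N\eta^4}\sum_{x,y}e^{2(g_x-g_y)}\,\mathcal C_{xy},\qquad\mathcal C_{xy}=\mathbb E\sum_{\alpha\ne\beta}f_\eta(z_\alpha)f_\eta(z_\beta)P^\alpha_{xy}\overline{P^\beta_{xy}}.\tag{S12}$$
The quantity $\mathcal C_{xy}$ is real and symmetric in $x,y$. We take $x\le y$. The total weight of this pair in (S12) is comparable to $e^{2hr}$.

*Step 1: reduction to chains of length $O(\ell)$.* Let $\mathcal C^B_{xy}$ be the same quantity for the chain restricted to $[x-B,y+B]\cap[1,N]$. We show that, for large $B$,
$$|\mathcal C^{B+1}_{xy}-\mathcal C^B_{xy}|\le(r+B)^Ce^{-cB}.\tag{S13}$$
Write $\mathcal C_{xy}=\mathbb E|X|^2-\int f_\eta^2\,Q_z[1]\,d^2z$, where the Cauchy–Pompeiu formula gives
$$X=\sum_\alpha f_\eta(z_\alpha)P^\alpha_{xy}=-\frac1\pi\int\bar\partial f_\eta(w)\,G_{xy}(w)\,d^2w.$$

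By (S1) at site $y$, $Q_z[1]=\mathbb E[\rho(\hat\epsilon_y)|\psi_x/\psi_y|^2]$ almost everywhere. The sites outside $[x,y]$ enter this expression only through two independent directions, obtained by iterating the transfer matrices inwards from the two ends. By Lemma 1(i) and Doeblin's coupling, their densities change by a factor $1+O(e^{-cB})$ when $B$ increases by one. The same then holds for $Q_z[1]$, which is bounded.

Let $\Delta$ denote the change from $B$ to $B+1$. By the resolvent identity, $\Delta G_{xy}$ is a sum of at most two products $G^B_{xb}G^{B+1}_{b'y}$ with $|x-b|\ge B$. So (S4) gives $\mathbb E|\Delta G_{xy}|^{1/2}\le Ce^{-cB}$ and $\mathbb E|\Delta G_{xy}|^{3/2}\le C$. By Cauchy–Schwarz, $\mathbb E|\Delta G_{xy}|$ and hence $\mathbb E|\Delta X|$ are at most $Ce^{-cB}$.

On a chain of $n$ sites we have $|P_{xy}|\le Y_0/|F_0|$. Lemma 2 with exponent $1$ therefore gives
$$\mathbb E|X|^3\le Cn^2\int_UQ_z\big[Y_0/|F_0|\big]\,d^2z\le n^C.$$
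Hence $\mathbb E|\Delta X|^2\le(\mathbb E|\Delta X|\,\mathbb E|\Delta X|^3)^{1/2}\le(r+B)^Ce^{-cB}$. This proves (S13).

Take $B=\lceil C_2(r+\ell)\rceil$ with $C_2$ large. Summing (S13) gives $|\mathcal C_{xy}-\mathcal C^B_{xy}|\le\eta^5e^{-(2h+1)r}$. Moreover, $2|P^\alpha_{xy}P^\beta_{xy}|\le|P^\alpha_{xy}|^2+|P^\beta_{xy}|^2$ and the upper bound in (S8) give
$$e^{2hr}|\mathcal C^B_{xy}|\le C(r+\ell)e^{-cr},$$
because $2h+\Lambda_z(2)\le-c$ near $Z$.

Thus, up to an error $O(\eta)$ in (S12), we may keep only the pairs with $r\le C_3\ell$, for a large $C_3>2/v$. We may also compute each of them on its truncated chain, of length $n\le C\ell$. On these chains, continuity of $\Lambda$ and Eq. (7) give
$$e^{r\Lambda_z(s)}=\eta^{o(1)}e^{-2hr}\qquad(|z-Z|\le\eta).$$
Here and below, $o(1)$ is uniform in $z,x,y$ and $N$.

*Step 2: close pairs contribute with a negative sign.* Let $\Pi(a)$ be the event that another eigenvalue lies within distance $a$ of $z$. If $|F_m/F_0|<(4\eta)^{-m}$ for every $m\ge1$, then $F$ has no zero in $|\omega|\le2\eta$. Markov's inequality and Lemma 2 therefore give $Q_z[\Pi(2\eta)]\le\eta^{\kappa-o(1)}e^{-2hr}$. Using the inequality for $2|P^\alpha_{xy}P^\beta_{xy}|$ again,
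$$|\mathcal C_{xy}|\le Cn\int_{|z-Z|<\eta}Q_z[\Pi(2\eta)]\,d^2z\le\eta^{2+\kappa-o(1)}e^{-2hr}.\tag{S14}$$

Call an eigenvalue *good* if
$$|F_m/F_0|\le\tfrac1{100}(4\eta)^{-m}\quad(m\ge2),\qquad|\phi_m^\pm|\le\tfrac1{100}(4\eta)^{-m}\quad(m\ge1),$$
and *bad* otherwise. Lemma 2 gives
$$Q_z[\text{bad}]\le\eta^{\kappa'-o(1)}e^{-2hr},\qquad\kappa'=\min(2\kappa,2)>\kappa.$$

Let $z_\alpha=z$ be good, and let $z_\beta=z+\omega$ be another eigenvalue with $|\omega|\le2\eta$. Taking residues in $G_{xy}(w)=D_{0x}(w)D_{y,n+1}(w)/\det(w-H)$ gives
$$\frac{P^\beta_{xy}}{P^\alpha_{xy}}=\frac{\phi^-(\omega)\,\phi^+(\omega)\,F_0}{\omega F'(\omega)}.$$
Since $F(\omega)=0$, we have $\omega F'(\omega)=-F_0+\sum_{m\ge2}(m-1)F_m\omega^m$. The last sum has modulus at most $|F_0|/100$, and $|\phi^\pm(\omega)-1|\le1/100$. Hence
$$\mathrm{Re}\big(P^\alpha_{xy}\overline{P^\beta_{xy}}\big)\le-\tfrac12|P^\alpha_{xy}|^2.$$

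Every pair with a good member thus contributes negatively. The pairs with two bad members contribute at most $Cn\sum|P^\alpha_{xy}|^2$ in modulus, where the sum runs over the bad eigenvalues within $\eta$ of $Z$. Choose $c_0>0$ such that $f\ge c$ on the disc of radius $2c_0$. Then, for every retained pair $x,y$,
$$-\mathcal C_{xy}\ge c\int_{|z-Z|<c_0\eta}Q_z[\Pi(c_0\eta)]\,d^2z-\eta^{2+\kappa'-o(1)}e^{-2hr}.\tag{S15}$$

*Step 3: eigenvectors with two humps.* Fix $0<\delta<1$ with $\kappa(1+\delta)<\kappa'$. Take an even $r=(1+\delta)\ell/v+O(1)$, and a pair with $3\le x$ and $y\le n-3$. Let $k=(x+y)/2$. We prove that
$$Q_z[\Pi(c_0\eta)]\ge\eta^{\kappa(1+\delta)+o(1)}e^{-2hr}.\tag{S16}$$

Let $\tilde{\mathbb P}$ have exponents $0,\ 4-s,\ s,\ 4$ on $[1,x)$, $[x,k)$, $[k,y)$, $[y,n)$. By (S3), its density is comparable to
$$e^{-r\Lambda_z(s)}\;e^{2S_x+2S_y-4S_n}\;e^{\kappa(S_x+S_y-2S_k)}.$$
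For $i<j$ in a piece with exponent $t$, and $|\theta|\le1$, (S3) also gives
$$\tilde{\mathbb E}\,e^{-\theta(S_j-S_i)}\le Ce^{(j-i)[\Lambda_z(t+\theta)-\Lambda_z(t)]}.$$
Apply Chernoff's inequality with small $\theta$ of either sign, and take a union bound over the $O(\ell^2)$ intervals. With probability $1-o(1)$, the path $S$ stays within $o(\ell)$ of the piecewise linear path with slopes $-\Lambda_Z'(t)$. These slopes are $\gamma,-v,v,-\gamma$. In particular,
$$S_y=S_x+o(\ell),\qquad\max_iS_i=S_x+o(\ell),\qquad S_k=S_x-vr/2+o(\ell).\tag{S17}$$

Let $\mathcal E$ be the event that (S17) holds, that $\hat\epsilon_n\in\mathbb S$, and that all sites within distance $2$ of $x$, $k$ or $y$ are $K$-regular. By (S7), $\tilde{\mathbb P}(\mathcal E)\ge c$ for a large fixed $K$. Comparing the densities of $Q_z$ and $\tilde{\mathbb P}$ on $\mathcal E$ gives
$$Q_z[\mathcal E]\ge e^{r\Lambda_z(s)-\kappa vr-o(\ell)}=\eta^{\kappa(1+\delta)+o(1)}e^{-2hr}.$$

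It remains to produce the nearby eigenvalue. By (S9) and (S10),
$$\frac{F_1}{F_0}=\sum_{z_\beta\ne z}\frac1{z-z_\beta},\qquad F_1=\sum_{i\le l<j}\frac{\psi_i^2\psi_j^2}{\psi_l\psi_{l+1}}.$$
Starting from a configuration in $\mathcal E$, multiply $\psi_x,\psi_k,\psi_{k+1},\psi_y$ by $\zeta_1,\zeta_2,\zeta_3,\zeta_4$, each in a small fixed disc around $1$. Regularity ensures that all energies stay in $\mathbb S$. The density of $Q_z$ in the variables $u_i$ changes by a bounded factor, and the Jacobian is bounded above and below.

Under this change, $F_1$ becomes a Laurent polynomial of bounded degree in $\zeta$. The monomial $\zeta_1^2\zeta_2^{-1}\zeta_3^{-1}\zeta_4^2$ arises only from $(i,l,j)=(x,k,y)$. Its coefficient has modulus at least $ce^{2S_x+2S_y-2S_k}$.

On this finite-dimensional space of Laurent polynomials, the coefficient norm and the $L^1$ and $L^\infty$ norms over the polydisc are equivalent. So $|F_1|\ge ce^{2S_x+2S_y-2S_k}$ for a fraction at least $c$ of the $\zeta$. Since $|F_0|\le CnA$, (S17) shows that for these $\zeta$ and small $\eta$,
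$$|F_1/F_0|\ge e^{vr-o(\ell)}>\frac n{c_0\eta}.$$
This forces $\Pi(c_0\eta)$. Averaging the change of variables over $\zeta$ gives $Q_z[\Pi(c_0\eta)]\ge c\,Q_z[\mathcal E]$, which proves (S16).

*Step 4: summation.* There are $O(N\ell)$ retained pairs. If $N\ge\ell^2$, at least $N/2$ of them satisfy the hypotheses of Step 3. Inserting (S14)–(S16) into (S12) gives
$$\eta^{\kappa(1+\delta)-2+o(1)}-\eta^{\kappa'-2-o(1)}-O(\eta)\ \le\ -O^{\text{off-d}}_\eta(Z)\ \le\ \eta^{\kappa-2-o(1)}.$$
The first term on the left dominates, and $\delta$ can be taken arbitrarily small. Since $\kappa-2=-1-\nu$, this proves Theorem 1(c). ∎
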